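\documentclass[11pt]{amsart}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\title{A One-Neuron Proof of the Symmetry Theorem for Integrated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the theorem of Lerma and Lucas that
  characterizes symmetry-preserving paths in Integrated Gradients.  It
  consists of computing the attributions of a single ReLU neuron.  We
  also extend the theorem to paths that are only weakly monotonic.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Integrated Gradients}

Suppose that a network computes a score $F(\mathbf{x})$ from inputs
$\mathbf{x}=(x_1,\dots,x_n)$, and that we want to know how much of the
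change in score between a baseline $\mathbf{p}$ and an input
$\mathbf{q}$ is due to each variable.  A \emph{path method} chooses a
path $\gamma:[0,1]\to\mathbb{R}^n$ from $\mathbf{p}$ to $\mathbf{q}$,
and gives the variable $x_k$ the attribution
\begin{equation}\label{e:attr}
  A_k(F) = \int_\gamma \frac{\partial F}{\partial x_k}\,dx_k
  = \int_0^1 \frac{\partial F}{\partial x_k}(\gamma(t))\,\gamma_k'(t)\,dt \,.
\end{equation}
Integrated Gradients (IG), due to Sundararajan, Taly and Yan
\cite{sty}, is the case
$\gamma(t)=\mathbf{p}+t\,(\mathbf{q}-\mathbf{p})$.  One of their
reasons for this choice is that it \emph{preserves symmetry}: two
variables get the same attribution whenever they are interchangeable
in $F$, agree at the baseline, and agree at the input.

\subsection{Symmetry Preserving}

\subsubsection{Earlier work}

Theorem~1 of \cite{sty} asserts that no other path method preserves
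symmetry.  Lerma and Lucas \cite{ll} showed that this is too strong,
and isolated the correct statement: if two coordinates of a strictly
monotonic path agree at both ends, then symmetry is preserved for those
two variables exactly when the coordinates agree all along the path.
This is their Theorem~1, and it is also Theorem~\ref{t:main} below.

Sufficiency is immediate, and we prove it in the usual way (see
\cite{ll} and \cite[Appendix~A]{guided}).  The work is in necessity.
The proof in \cite{ll}, adapted from \cite{sty}, argues by
contradiction.  It takes a maximal interval on which
$\gamma_i<\gamma_j$, fits a three-piece ramp $g$ to that interval, and
follows the function $g(x_i)g(x_j)$ before, inside and after the
interval.  It ends with a strict inequality between two integrals, one
against $d\gamma_i$ and the other against $d\gamma_j$.  Since the
differentials are different, that inequality takes a further step,
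such as a change of variables, beyond comparing the integrands.

Lundstrom and Razaviyayn \cite{lr} later characterized IG among
monotone path methods by symmetry preservation together with affine
scale invariance.  We have not examined the appendix containing their
proof, so our step-by-step comparison is with \cite{ll}.

\subsubsection{The idea of the proof}

We test the path on the neuron $\max(x_i+x_j-c,\,0)$.  Its partial
derivatives in $x_i$ and $x_j$ are both $0$ or both $1$, and they
switch only once along the path.  Its attributions are therefore just
the increments of $\gamma_i$ and $\gamma_j$ between the switching time
and one end of the path.  Equal attributions force the two coordinates
to agree at the switching time, and $c$ lets us put that time anywhere.
No maximal interval, product of ramps or integral inequality is needed.

Test functions of this kind have a history.  Costs that depend only on
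the sum of the variables are the ``homogeneous goods'' of Friedman and
Moulin \cite{fm}, and they appear in the proportionality axiom of
\cite{lr}.  A sigmoid of a sum illustrates the definition of symmetry
in \cite{sty}.  Closest in spirit is the practice in cost sharing of
recovering an additive method from its values on the kinked costs
$\min(\sum_k x_k,\,c)$; see the survey \cite{moulin}.  Our contribution
is to observe that this device proves the theorem of \cite{ll} directly.

\section{Main Results}

We keep the hypotheses of \cite{ll}.  A path is \emph{smooth} if it is
continuously differentiable.  It is \emph{strictly monotonic} if each
of its coordinates is strictly increasing or strictly decreasing.

\begin{definition}
  A function $F:[a,b]^n\to\mathbb{R}$ is \emph{symmetric} in $x_i$ and
  $x_j$ if its value is unchanged when these two arguments are
  exchanged.
\end{definition}

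\begin{definition}
  A function $F:[a,b]^n\to\mathbb{R}$ is \emph{admissible} for a path
  $\gamma:[0,1]\to(a,b)^n$ if it is Lipschitz continuous on $(a,b)^n$
  and differentiable at $\gamma(t)$ for almost every $t\in[0,1]$.
\end{definition}

This is the class of functions used in \cite[Theorem~1]{ll}.  The
integrals (\ref{e:attr}) exist for such $F$, because
$\frac{\partial F}{\partial x_k}(\gamma(t))$ is almost everywhere a
limit of difference quotients that are continuous in $t$ and bounded by
the Lipschitz constant.

\begin{thm}[Lerma and Lucas]\label{t:main}
  Let $a<b$, let $i,j\in\{1,\dots,n\}$ be distinct, and let
  $\gamma:[0,1]\to(a,b)^n$ be a strictly monotonic smooth path with
  $\gamma_i(0)=\gamma_j(0)$ and $\gamma_i(1)=\gamma_j(1)$.  The
  following are equivalent.
  \begin{itemize}
  \item[(1)] $\gamma_i(t)=\gamma_j(t)$ for all $t\in[0,1]$.
  \item[(2)] $A_i(F)=A_j(F)$ for all admissible $F$ that are symmetric
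    in $x_i$ and $x_j$.
  \end{itemize}
\end{thm}

\begin{proof}
  (1) $\Rightarrow$ (2).  Exchanging the two coordinates turns
  $\gamma(t)+h\mathbf{e}_i$ into $\gamma(t)+h\mathbf{e}_j$, so $F$ has
  the same value at these points.  Hence
  $\partial F/\partial x_i=\partial F/\partial x_j$ at $\gamma(t)$ for
  almost every $t$.  Since also $\gamma_i'=\gamma_j'$, we get
  $A_i(F)=A_j(F)$.

  (2) $\Rightarrow$ (1).  Having the same end values, $\gamma_i$ and
  $\gamma_j$ move in the same direction, so $s=\gamma_i+\gamma_j$ is
  strictly monotonic.  Fix $\tau\in(0,1)$ and let
  \[
    F(\mathbf{x})=\max\bigl(x_i+x_j-s(\tau),\,0\bigr)\,.
  \]
  This function is symmetric and Lipschitz, and it is differentiable at
  $\gamma(t)$ for all $t\neq\tau$, so (2) applies.  Along the path,
  $\partial F/\partial x_i$ and $\partial F/\partial x_j$ both equal
  $1$ on one of the intervals $(0,\tau)$, $(\tau,1)$, call it $J$, and
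  both vanish on the other.  As $\gamma_i-\gamma_j$ is zero at $0$ and
  at $1$,
  \begin{equation}\label{e:key}
    0=A_i(F)-A_j(F)=\int_J(\gamma_i'-\gamma_j')\,dt
    =\pm\bigl(\gamma_i(\tau)-\gamma_j(\tau)\bigr)\,.
  \end{equation}
  Since $\tau$ was arbitrary, (1) follows.
\end{proof}

The consequence for straight lines drawn in \cite{ll} follows at once.

\begin{cor}
  Let $\mathbf{p},\mathbf{q}\in(a,b)^n$, and let $S$ be a set of
  indices such that $p_i=p_j$ and $q_i=q_j$ for all $i,j\in S$.  The
  straight path from $\mathbf{p}$ to $\mathbf{q}$ satisfies
  \textup{(2)} for all distinct $i,j\in S$.  Conversely, if a strictly
  monotonic smooth path in $(a,b)^n$ from $\mathbf{p}$ to $\mathbf{q}$
  satisfies \textup{(2)} for all such pairs, then its projection on the
  coordinates in $S$ traces a straight segment.
\end{cor}

\begin{proof}
  The straight path satisfies (1), and the proof of
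  (1)~$\Rightarrow$~(2) did not use monotonicity.  For the converse,
  Theorem~\ref{t:main} puts the projection on the diagonal of
  $\mathbb{R}^S$.
\end{proof}

The computation in (\ref{e:key}) also measures the failure of symmetry:
for any path as in the theorem, the two attributions of the neuron
differ by exactly the gap between the coordinates at time $\tau$.

\begin{example}
  Take $\gamma(t)=(t,t^2)$ and $\tau=1/2$, so that
  $F(x_1,x_2)=\max(x_1+x_2-3/4,\,0)$.  The neuron is active while the
  path travels from $(1/2,1/4)$ to $(1,1)$.  Thus $A_1(F)=1/2$ and
  $A_2(F)=3/4$.  They differ by $1/4=\gamma_1(\tau)-\gamma_2(\tau)$.
\end{example}

The remaining results are complements, and Theorem~\ref{t:main} does
not depend on them.  If we round off the kink of the neuron, the same
computation covers paths with corners and pauses, such as those that
change one variable at a time.  It also shows that real analytic test
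functions suffice.  We use the softplus function, which is also the
smoothing used in \cite{lr}.

\begin{prop}\label{p:weak}
  Let $\gamma:[0,1]\to(a,b)^n$ be continuous and piecewise smooth, with
  $\gamma_i(0)=\gamma_j(0)$ and $\gamma_i(1)=\gamma_j(1)$ for some
  $i\neq j$.  Assume that $\gamma_i$ and $\gamma_j$ are monotonic, not
  necessarily strictly.  Then \textup{(1)} and \textup{(2)} are both
  equivalent to the following.
  \begin{itemize}
  \item[(3)] $A_i(F)=A_j(F)$ for all the functions
    $F(\mathbf{x})=\frac1m\log\bigl(1+e^{m(x_i+x_j-c)}\bigr)$ with
    $c\in\mathbb{R}$ and $m=1,2,\dots$
  \end{itemize}
\end{prop}

\begin{proof}
  The proof of (1)~$\Rightarrow$~(2) is unchanged.  The functions in
  (3) are symmetric, Lipschitz and everywhere differentiable, so
  (2)~$\Rightarrow$~(3).

  Assume (3), and write $s=\gamma_i+\gamma_j$ and
  $\delta=\gamma_i-\gamma_j$.  Fix $\tau\in[0,1]$ and take $c=s(\tau)$.
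  The two coordinates are both nondecreasing or both nonincreasing.
  Hence $\{t:s(t)=c\}$ is an interval $[u,v]$ containing $\tau$,
  possibly a single point, on which both of them are constant.  For
  every $m$, (3) says that
  \[
    \int_0^1\frac{\delta'(t)}{1+e^{-m(s(t)-c)}}\,dt=0\,.
  \]
  The interval $[u,v]$ contributes nothing.  As $m\to\infty$, the
  integrand tends to $\delta'$ on one of $[0,u)$, $(v,1]$ and to $0$ on
  the other, and it is dominated by $|\delta'|$.  Since
  $\delta(0)=\delta(1)=0$, the limit of the integral is $\delta(u)$ or
  $-\delta(v)$.  But $\delta(u)=\delta(v)=\delta(\tau)$, so
  $\delta(\tau)=0$.
\end{proof}

Monotonicity cannot be omitted altogether.

\begin{counterex}
  The path $\gamma(t)=(t(1-t),\,0)$ in $(-1,1)^2$ starts and ends at
  the origin and does not satisfy (1).  For every admissible $F$ we
  have $A_2(F)=0$, because $\gamma_2'=0$.  We also have $A_1(F)=0$,
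  because its integrand changes sign under $t\mapsto 1-t$.  So (2)
  holds.
\end{counterex}

\section{Conclusions}

The characterization of symmetry-preserving paths in \cite{ll} follows,
under its original hypotheses, from the fundamental theorem of calculus
applied to the attributions of one ReLU neuron.  The argument shows in
addition that a path of this kind which fails to preserve symmetry
already fails on a single neuron with two equal weights.  With a smooth
neuron, the characterization extends to weakly monotonic, piecewise
smooth paths.

\end{document}
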